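\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\tO}{\widetilde O}
\newcommand{\sz}[1]{\left\|#1\right\|_\circ}
\newcommand{\Share}{\mathtt{Share}}

\title{Near-Optimal Regret for Decentralized Online Learning\\ on Every Noisy Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gossip and decentralized online convex optimization when $n$ learners exchange one bit per coordinate in each round, and the links flip these bits without the knowledge of either endpoint. The best regret bounds for compressed communication depend on the product $\omega^{-1}\rho^{-1/2}$, where $\omega$ measures the quality of a message and $\rho$ is the spectral gap. They require the sender to know what was received, and they are known to be tight only on worst-case graphs. We show that over noisy links the right parameter, on every undirected graph, is a first-passage percolation time $\tau$, which can be smaller than that product by a factor of almost $n$. It has been known that no protocol can beat percolation. We first develop Pool-gossip, which attains this limit up to a factor $\tO(n^\epsilon)$ for any fixed $\epsilon>0$, both for delivering a bit and for averaging to constant accuracy. We then obtain regret bounds of $\tO(n^{1+\epsilon}\sqrt{\tau T})$ and $\tO(n^{1+\epsilon}\tau)$ for convex and strongly convex losses. Finally, we prove lower bounds of $\widetilde\Omega(n\sqrt{\tau T})$ and $\widetilde\Omega(n\tau)$ that hold on every graph, already in dimension one.
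\end{abstract}

\section{Introduction}

In decentralized online convex optimization (D-OCO) \cite{yan,wan}, $n$ learners occupy the vertices of an undirected graph $\mathcal G=([n],E)$. In round $t$, learner $i$ plays a point $\w_i(t)$ of a convex set $\K\subseteq\mathbb R^d$, is shown a convex loss $f_{t,i}$, and sends a message to its neighbors. It is judged on the losses of the whole network, through the regret
\[
R(T,i)=\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\w_i(t))-\min_{\w\in\K}\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\w).
\]

Recent work asks how the regret grows when messages are distorted. For $\omega$-contractive compressors, Yang et al.\ \cite{yangb} obtain $\tO(\omega^{-1/2}\rho^{-1/4}n\sqrt T)$ for convex losses and $\tO(\omega^{-1}\rho^{-1/2}n)$ for strongly convex losses. These match the lower bounds of \cite{yanga}, which use a cycle and a compressor that erases a message with probability $1-\omega$.

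Two issues remain. First, a lower bound on the cycle says little about the network that one actually has. Second, compression is a mild kind of distortion, because the sender sees the error and can correct it later. A noisy channel reveals its errors to neither side. We therefore consider links that flip each bit with probability $(1-\sqrt\omega)/2$. After multiplying the output by $\sqrt\omega$, such a link is exactly $\omega$-contractive on sign vectors.

There is a natural speed limit for these networks. Imagine a rumor that crosses each edge with probability $\omega$ per round, and let $\tau$ be the median time it needs between the two most distant learners. The information-percolation bound \cite{es,pw} shows that no protocol over noisy links is faster than this rumor. But the rumor profits from rare lucky crossings, and a noisy link has none: each of its outputs is almost useless when $\omega$ is small. This leads to the question: \emph{can learners on an arbitrary noisy network gossip, and learn, as fast as percolation allows?}

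\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{Regret bounds with logarithmic factors omitted. The first two rows concern compressors whose output the sender sees, and the last two concern noisy links. Always $\tau=\tO(\omega^{-1}\rho^{-1/2})$.}
\label{tab}
\begin{tabular}{llcc}
\toprule
Source & Graphs & Convex & Strongly convex\\
\midrule
Lower bound \cite{yanga} & cycle & $\omega^{-1/2}\rho^{-1/4}n\sqrt T$ & $\omega^{-1}\rho^{-1/2}n$\\
Upper bound \cite{yangb} & every graph & $\omega^{-1/2}\rho^{-1/4}n\sqrt T$ & $\omega^{-1}\rho^{-1/2}n$\\
\midrule
This work, lower bound & every graph & $n\sqrt{\tau T}$ & $n\tau$\\
This work, upper bound & every graph & $n^{1+\epsilon}\sqrt{\tau T}$ & $n^{1+\epsilon}\tau$\\
\bottomrule
\end{tabular}
\end{table}

We answer this question affirmatively, up to a factor $\tO(n^\epsilon)$. Two standard approaches fail. If every relay decodes before it forwards, the first hop alone takes about $1/\omega$ rounds. If relays forward linear estimates, noise accumulates along long paths. Our method, Pool-gossip, alternates between the two. It builds a hierarchy of \emph{pools}, which are sets of learners that can add up their weak evidence. Pools with many weak connections are merged, and pools with few become linear relays. Each level shrinks the total weight of the remaining weak connections by a polynomial factor. After a constant number of levels, the rumor is unlikely to use any of them, so the pools alone keep up with it.

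We then combine Pool-gossip with blocked online gradient descent (OGD). For the lower bound, the usual block construction is insufficient, since a noisy network leaks a little information in every block and a learner can turn this into a linear gain. We use an adaptive adversary that cancels this gain. Table~\ref{tab} summarizes the results.

\section{Related Work}

We review work on D-OCO, on gossip over noisy links, and on information percolation.

\subsection{Decentralized Online Convex Optimization (D-OCO)}
Yan et al.\ \cite{yan} gave a decentralized version of OGD \cite{zink}. Wan et al.\ \cite{wan} obtained the nearly optimal worst-case dependence on $\rho$ by combining accelerated gossip with blocking. Under compression, the bounds of \cite{yanga,zhou} were improved in \cite{yangb}, which is our starting point. These three works use difference compression \cite{choco}, in which sender and receiver maintain identical copies of an estimate. That is not directly possible when the link adds unseen noise.

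\subsection{Gossip over Noisy Links}
Averaging under channel noise has been studied through stochastic approximation \cite{km} and through averaging along routes \cite{nw}. Rajagopalan and Schulman \cite{rs} simulate any noiseless protocol over noisy links, and Ling and Scarlett \cite{ls} give simple schemes for relaying a bit along a path. These coding schemes pay about $1/\omega$ rounds per hop. Lower bounds for distributed computation have been derived from cuts \cite{asd} and from strong data-processing inequalities \cite{xr}.

\subsection{Information Percolation}
Evans and Schulman \cite{es} bound the information passing through a noisy circuit by a sum over paths. Polyanskiy and Wu \cite{pw} strengthen this to a percolation probability. In the other direction, linear estimators reach the percolation threshold on trees \cite{ekps}, and random layered graphs are treated in \cite{mmp}. We are not aware of an earlier matching protocol for general graphs.

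Our construction uses sparse covers \cite{ap}, decomposition by sparse cuts \cite{kvv}, and heavy paths \cite{st}. The idea of merging strongly coupled sites while eliminating weakly coupled ones comes from strong-disorder renormalization in physics \cite{mdh}.

\section{Preliminaries}

This section gives the model, the percolation time, and our way of tracking noise.

\paragraph{Notation.} We fix $\epsilon\in(0,1]$ and assume $n\ge2$. In upper bounds, constants may depend on $\epsilon$. The notation $\tO(\cdot)$ hides powers, also depending on $\epsilon$, of the logarithms of $n$, $1/\omega$ and, where they appear, $d$, $T$ and $1/\gamma$.

\begin{assumption}[Noisy links]\label{a:net}
The graph is connected, and each edge $e$ has a quality $\omega_e\in(0,1]$. Let $\omega=\min_e\omega_e$. The graph and the qualities are known to all learners. In each round, every learner broadcasts a vector in $\{\pm1\}^d$. Its neighbor across $e$ receives a separate copy, in which each coordinate is flipped with probability $(1-\sqrt{\omega_e})/2$. All flips are independent.
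\end{assumption}

\begin{assumption}[Losses]\label{a:loss}
The set $\K$ is closed and convex, contains $\mathbf 0$, and lies in the ball of radius $D$ around $\mathbf 0$. The losses are convex, with gradients of norm at most $G$. The adversary may choose them after seeing the current and all earlier decisions.
\end{assumption}

\begin{assumption}[Strong convexity]\label{a:sc}
Every loss is $\alpha$-strongly convex on $\K$, where $\alpha>0$.
\end{assumption}

\paragraph{Percolation time.} Give each edge an independent passage time $T_e\in\{1,2,\dots\}$, geometric with parameter $\omega_e$. Let $\delta$ be the resulting shortest-path distance, and define
\[
\tau(s,v)=\min\{t:\Pr[\delta(s,v)\le t]\ge1/2\},\qquad \tau=\max_{s,v}\tau(s,v).
\]
By memorylessness, the sets $\{v:\delta(S,v)\le t\}$, $t\ge0$, form a Markov chain. We call it the \emph{rumor} from $S$. In each round it crosses every edge $e$ that leaves the current set independently with probability $\omega_e$.

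\paragraph{Remark.} Markov's inequality gives $\tau\le2\operatorname{diam}(\mathcal G)/\omega$, which is $\tO(\omega^{-1}\rho^{-1/2})$ for any gossip matrix with spectral gap $\rho$. Often $\tau$ is far smaller. On the complete graph with $\omega_e=1/n$, it is $O(\ln n)$ instead of $n$. As another example, join each of $\ell$ consecutive pairs of hubs by $m$ disjoint two-edge paths. Then $\tau=O(\ell+\ell/(\omega\sqrt m)+1/\omega)$ instead of $\ell/\omega$.

\begin{lemma}[Theorem 5 in \cite{pw}]\label{l:pw}
Consider a finite Bayesian network whose source $\theta$ is a uniform sign. Suppose each other node $x$ is generated from its parents by a channel with Kullback--Leibler contraction coefficient at most $c_x\le1$. Keep each such node independently with probability $c_x$. Then every set $Y$ of nodes satisfies
\[
I(\theta;Y)\le\ln2\cdot\Pr[\text{a directed path of kept nodes leads from $\theta$ to $Y$}].
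\]
\end{lemma}
The coefficient of one bit sent over $e$ is $\omega_e$.

\paragraph{Signals.} Our gossip protocol follows a schedule fixed in advance, and its errors are built from \emph{atoms} of two kinds. When a sign $x$ is sent over $e$ and $y$ is received, the atom is $(y-\sqrt{\omega_e}\,x)/2$. When a number is clipped to an interval and then rounded without bias to a neighboring grid point, the atom is the rounding error divided by the grid step. In chronological order, the atoms $\xi_1,\xi_2,\dots$ are martingale differences bounded by $1$.

A \emph{signal} $X$ and its \emph{size} $\sz X$ are given by
\[
X=x_0\beta+\sum_{k\ge1}x_k\xi_k,\qquad \sz X^2=\sum_{k\ge0}x_k^2,
\]
where the coefficients $x_k\ge0$ are deterministic and known to everyone, and $\beta\in[-1,1]$ is any random variable. A nonnegative combination of signals is a signal, with the corresponding combination of coefficients. Sizes obey the triangle inequality. Since coefficients are nonnegative, we also have
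\begin{equation}\label{e:pos}
\sum_k\sz{X_k}^2\le\sz{\sum\nolimits_kX_k}^2,
\end{equation}
with equality when the coefficient vectors have disjoint supports. \emph{Fresh noise} is a signal with $x_0=0$ that involves only atoms of the current operation.

By Azuma's inequality, each signal satisfies
\begin{equation}\label{e:good}
\Big|\sum_{k\ge1}x_k\xi_k\Big|\le\Lambda\Big(\sum_{k\ge1}x_k^2\Big)^{1/2}
\end{equation}
except with probability $2e^{-\Lambda^2/2}$. The protocol uses polynomially many signals. So for a suitable $1\le\Lambda=\tO(1)$, all of them satisfy \eqref{e:good} with probability at least $1-1/(10n)$. We analyze gossip on this event. It implies $|X|\le2\Lambda\sz X$, and it will exclude both clipping and wrong decoding. By induction over time, every computed number then equals the signal that the analysis assigns to it.

\section{Main Results}

We first describe the gossip protocol, then the online algorithm, and finally the lower bounds.

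\subsection{Gossip at the Speed of Percolation}\label{s:gossip}

The construction tracks two kinds of objects. Pools record the connections that are already reliable, and patterns record those that are still weak.

\paragraph{Pools.} A \emph{pool} is a set of learners with a procedure, named a \emph{call}, that may use the whole network. Each member $u$ supplies any signal $Z_u$, and each member $v$ obtains
\[
\sum_uc_{uv}Z_u+F_v,\qquad\text{where $F_v$ is fresh noise with }\sz{F_v}\le\sz{\sum\nolimits_uZ_u}.
\]
The constants $c_{uv}\in[1/2,2]$ and the duration do not depend on the inputs.

A \emph{family} is a collection of pools that can be called simultaneously, using disjoint sets of atoms. We assign it a \emph{length} $r\ge1$, and say that it has \emph{slowdown} $\sigma$ if this takes at most $\sigma r$ rounds. A \emph{packing} is a family of disjoint pools. The \emph{overlay} of several families is the bipartite graph on learners and pools that joins each pool to its members by edges of the pool's length.

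\paragraph{Patterns.} Let $t_{\max}$ be the least power of two that is at least $1/\omega$. An \emph{arc} $a$ is an oriented edge $e$ together with a \emph{delay} $t\in\{1,2,4,\dots,t_{\max}\}$. Its weight is $q(a)=\min\{1,\omega_et\}$. A \emph{pattern} with $h$ hops is a sequence
\[
\Pi=(A_1,\PP_1,A_2,\dots,\PP_{h-1},A_h),
\]
where each $A_i$ is a set of arcs with a common delay and each $\PP_i$ is a packing. Its length $|\Pi|$ is the sum of these $h$ delays and $h-1$ lengths.

A \emph{chain} of $\Pi$ is a sequence of arcs $a_i\in A_i$ such that the head of $a_i$ and the tail of $a_{i+1}$ lie in the same pool of $\PP_i$. Edges may repeat. The chain has weight $\prod_iq(a_i)$, and the weight of a pattern is the total weight of its chains.

Algorithm~\ref{alg:pool} builds the hierarchy. It depends only on the network, so every learner can run it without communication. Its two subroutines are given in Appendix~\ref{s:pf1}.

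\begin{algorithm}[t]
\caption{Pool-gossip}\label{alg:pool}
\begin{algorithmic}[1]
\STATE \textbf{Input:} integers $J,\kappa\ge2$, and $K=\kappa^J$
\STATE Let the overlay $H_0$ have no pools. For each delay, put in $\LL_0$ the one-hop pattern of all arcs with that delay
\FOR{$j=0,\dots,J-1$}
\STATE \emph{Cover.} Apply Lemma~\ref{l:tree}(b) to $H_j$ for $r=1,2,4,\dots$, until $r$ is at least every finite distance in $H_j$. The pools of the resulting packings are the \emph{clusters}
\STATE Call a cluster \emph{light} if the weight of the chains of $\LL_j$ that start in it, plus the weight of those that end in it, is at most $1/K$. Otherwise call it \emph{heavy}
\STATE \emph{Eliminate.} Put in $\LL_{j+1}$ every concatenation of two or three patterns of $\LL_j$ in which each junction consists of the light clusters of one packing
\STATE \emph{Merge.} For each $\Pi\in\LL_j$ and each ordered pair of packings, apply Lemma~\ref{l:dec} with their heavy clusters as terminals. Add the leftover patterns to $\LL_{j+1}$
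\STATE Let $H_{j+1}$ be $H_j$ together with the pools given by the resulting expanders (Lemma~\ref{l:exp})
\ENDFOR
\STATE Communicate along a shortest-path tree of $H_J$, using Lemmas~\ref{l:share} and~\ref{l:tree}(a)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:gossip}
Under Assumption~\ref{a:net} with $d=1$, and for suitable $J$ and $\kappa$, Pool-gossip performs each of the following tasks with failure probability at most $1/(10n)$.
\begin{enumerate}
\item[(i)] It delivers a bit from any learner $s$ to any learner $v$ in $\tO(n^\epsilon\tau(s,v))$ rounds, and from $s$ to all learners in $\tO(n^\epsilon\tau)$ rounds.
\item[(ii)] Given inputs $x_i\in[-1,1]$ and $\gamma\in(0,1)$, it makes all learners output the same number, within $\gamma$ of $\frac1n\sum_ix_i$, in $\tO(n^\epsilon\tau/\gamma^2)$ rounds.
\end{enumerate}
\end{theorem}

\paragraph{Remark.} The theorem places no condition on degrees, expansion, or the qualities $\omega_e$. In the example with $\ell$ pairs of hubs and large $m$, the message crosses each two-edge path long before its middle learner could decode it.

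\subsection{Pool-OGD}

We split the rounds into blocks of length $L$. During a block, the gradient sum of one random learner from the previous block is broadcast to everyone, so all learners can perform the same update. Algorithm~\ref{alg:ogd} gives the details.

A broadcast consists of $O(\ln(nd))$ bits per coordinate. The $d$ coordinates are handled in parallel. Each bit is sent $O(\ln(ndT))$ times by Theorem~\ref{t:gossip}(i) and decoded by majority. Hence some $L=\tO(n^\epsilon\tau)$ makes all broadcasts correct with probability at least $1-1/T$. We use this $L$ below.

\begin{algorithm}[t]
\caption{Pool-OGD}\label{alg:ogd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} block length $L$ and step sizes $\eta_b$. Set $\w(1)=\w(2)=\mathbf 0$
\FOR{block $b=1,2,\dots$}
\STATE Each learner $i$ plays $\w(b)$ and computes the sum $\g_i(b)$ of its gradients over the block
\STATE During block $b+1$, learner $1$ draws $I_b\in[n]$ uniformly and broadcasts it
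\STATE Learner $I_b$ then rounds each coordinate of $\g_{I_b}(b)$ without bias to a neighboring multiple of $GL/\sqrt d$, and broadcasts the result $\hat\g(b)$
\STATE Each learner lets $\w(b+2)$ be the projection of $\w(b)-\eta_b\hat\g(b)$ onto $\K$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:cvx}
Under Assumptions~\ref{a:net} and~\ref{a:loss}, Algorithm~\ref{alg:ogd} with $\eta_b=D/(G\sqrt{LT})$ satisfies, for every $i$,
\[
\E[R(T,i)]=\tO\big(n^{1+\epsilon}GD\sqrt{\tau T}\big).
\]
\end{theorem}

\begin{theorem}\label{t:sc}
Under Assumptions~\ref{a:net}--\ref{a:sc}, Algorithm~\ref{alg:ogd} with $\eta_b=2/(\alpha L\lceil b/2\rceil)$ satisfies, for every $i$,
\[
\E[R(T,i)]=\tO\big(n^{1+\epsilon}\tau(G+\alpha D)^2/\alpha\big).
\]
\end{theorem}

\subsection{Lower Bounds}

The next theorem holds even if the learners share randomness and send different bits to different neighbors.

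\begin{theorem}\label{t:low}
Fix any network satisfying Assumption~\ref{a:net} with $d=1$. Let $\K=[-D,D]$ and $T\ge\tau$.
\begin{enumerate}
\item[(i)] Delivering a uniform bit from $s$ to $v$ with error probability at most $0.1$ takes at least $\tau(s,v)$ rounds. Averaging to accuracy $1/4$ with this error probability takes $\Omega(\tau/\ln n)$ rounds.
\item[(ii)] For every algorithm, some learner $i$ and some adversary satisfying Assumption~\ref{a:loss} have
\[
\E[R(T,i)]=\Omega\big(nGD\sqrt{\tau T/\ln n}\big).
\]
\item[(iii)] If $G=2\alpha D$, then for every algorithm, some learner $i$ and some adversary satisfying Assumptions~\ref{a:loss} and~\ref{a:sc} have $\E[R(T,i)]=\Omega(n\alpha D^2\tau/\ln n)$.
\end{enumerate}
\end{theorem}

\paragraph{Remark.} The first statement of (i) is a direct consequence of \cite{pw}. The remaining statements show that the same parameter governs averaging and regret. As usual, the dimension-free upper bounds are matched in the worst case over $d$. We do not claim that they are tight for each large $d$, where coding across coordinates can help.

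\section{Conclusion and Future Work}

On every undirected network with noisy links, first-passage percolation determines the time to deliver a bit, the time to average to constant accuracy, and the minimax regret, up to a factor $\tO(n^\epsilon)$. It remains open whether this factor can be made polylogarithmic. Other open questions are the optimal dependence on the accuracy and the dimension, and the cases of directed graphs and unknown topology.

\appendix

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{t:gossip}}\label{s:pf1}

We use four lemmas, proved in Appendix~\ref{s:lem}. The first two describe what pools can do.

\begin{lemma}\label{l:share}
The following operations can be run simultaneously in all pools of a family.
\begin{enumerate}
\item[(a)] With $\tO(1)$ calls, a prescribed member sends a bit to all members.
\item[(b)] Let $Z$ be the sum of the members' signals, let $\zeta\in(0,1]$, and let $m=\lceil(13\Lambda/\zeta)^2\rceil$. With $\tO(m)$ calls, all members learn the same signs $s_1,\dots,s_m$, such that
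\[
\Share_\zeta(Z):=\frac{6\Lambda\sz Z}{m}\sum_{k=1}^ms_k
\]
equals $Z$ plus fresh noise of size at most $\zeta\sz Z$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:tree}
Let $H$ be the overlay of $\tO(1)$ families with slowdown $\sigma\ge1$, and let $r\ge1$.
\begin{enumerate}
\item[(a)] The learner sets of vertex-disjoint trees in $H$ of radius at most $r$ form a packing that can be called in $\tO(\sigma r)$ rounds.
\item[(b)] There are $O(\ln n)$ packings of length $r$ and slowdown $\tO(\sigma)$ such that any two learners, possibly equal, at distance at most $r$ in $H$ share a pool.
\end{enumerate}
\end{lemma}

Next, consider a pattern $\Pi$ with $h$ hops and two further packings $\PP_0,\PP_h$. Its \emph{layered graph} has a node in layer $i$ for each pool of $\PP_i$. An arc of $A_i$ joins the node of layer $i-1$ containing its tail to the node of layer $i$ containing its head, if both exist. Nodes in layers $0$ and $h$ are \emph{terminals}, and the others are \emph{interior}. Let $\Gamma(x,y)$ be the total weight of the paths from $x$ to $y$, with $\Gamma(x,x)=1$.

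We call $\Pi$ \emph{tame} if, for all distinct interior nodes $x,y$, each of the following is at most $1/K$:
\begin{itemize}
\item the total weight of the partial chains $(a_1,\dots,a_i)$ ending at $x$;
\item the total weight of the partial chains $(a_{i+1},\dots,a_h)$ starting at $x$;
\item the weight $\Gamma(x,y)$.
\end{itemize}
This does not depend on the terminals. It is inherited by \emph{restrictions}, which are the patterns obtained by shrinking the sets $A_i$.

For a set $U$ of nodes, let $Q_{uv}=Q_{vu}$ be the weight of the chains between terminals $u,v$ whose nodes all lie in $U$. Let $\mu_v=\sum_uQ_{uv}$ be the degree of $v$, and let $\mu(S)=\sum_{v\in S}\mu_v$. We call $U$ an \emph{expander} if it has terminals, all of them have degree at least $K^{-2}$, and every partition $(S,S')$ of them satisfies
\begin{equation}\label{e:exp}
\sum_{u\in S,\,v\in S'}Q_{uv}\ge\phi\min\{\mu(S),\mu(S')\},\qquad\phi=\frac1{4h\kappa\log_2(2n)}.
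\end{equation}

\begin{lemma}\label{l:dec}
Let $\Pi$ have $O(1)$ hops, weight at most $W$, and $N$ terminals, and let $J=O(1)$. There are $O(1)$ collections of disjoint expanders, each collection in a restriction of $\Pi$, and $O(1)$ leftover restrictions of total weight $O(W/K+N/K^2)$, with the following property. Every chain between terminals lies in one of the expanders or belongs to a leftover restriction.
\end{lemma}

\begin{lemma}\label{l:exp}
Let $\Pi$ be tame with $O(1)$ hops, and let its weight and $K$ be at most polynomial in $n/\omega$. Suppose that $\PP_0,\dots,\PP_h$ have slowdown $\sigma\ge K^2$, and that $\PP_0,\PP_h$ have lengths $r,r'$. Given disjoint expanders, take for each one the union of its terminals. These sets form a family of pools with length $r+|\Pi|+r'$ and slowdown $\tO(\kappa^6\sigma)$.
\end{lemma}

We set $J=\lceil16/\epsilon\rceil$ and choose $\kappa$ at the end.

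\paragraph{Invariants.} Let $W_j$ be the total weight of $\LL_j$. We claim that for each $j\le J$:
\begin{enumerate}
\item $H_j$ has $\tO(1)$ families, $\LL_j$ has $\tO(1)$ patterns with at most $3^j$ hops, and all lengths are polynomial in $n/\omega$;
\item all patterns in $\LL_j$ are tame;
\item $W_j=\tO(n^2K^{-j})$;
\item all families in $H_j$ and all packings in $\LL_j$ have slowdown $\tO(K^2\kappa^{6j})$.
\end{enumerate}
The hidden factors in the first and third claims do not depend on $\kappa$.

All four claims hold for $j=0$. Given the first claim at level $j$, the covering step creates $\tO(1)$ packings, and the first claim follows at level $j+1$. The fourth follows from Lemmas~\ref{l:tree} and~\ref{l:exp}.

For tameness, consider a concatenation $(\Pi_1,\PP,\Pi_2)$ of tame patterns. Suppose that each pool of $\PP$ receives weight at most $1/K$ from $\Pi_1$ and emits weight at most $1/K$ into $\Pi_2$. Any quantity in the definition of tameness that does not cross the junction is at most $1/K$ by assumption. One that crosses it is a sum over the pools of $\PP$ of products of two factors. Each factor is at most $1/K$, and the factors on one side sum to at most $1/K$. So the concatenation is tame. This covers pairs joined at light clusters. The weight that such a pair delivers to any set of learners is at most the weight that $\Pi_2$ delivers there. Applying the argument again therefore covers triples.

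For the weight, each concatenation has weight at most $W_j/K$. A packing has at most $2KW_j$ heavy clusters, so each use of Lemma~\ref{l:dec} leaves weight $O(W_j/K)$. Thus $W_{j+1}=\tO(W_j/K)$.

\paragraph{Comparison with percolation.} Call an arc on edge $e$ with delay $t$ \emph{open} if $T_e\le t$ or $t=t_{\max}$. This has probability at most its weight. Call a chain open if its arcs are open and lie on distinct edges. By independence, a chain is open with probability at most its weight.

Fix distinct learners $s,v$. Let $\mathcal B$ be the event that one of the following happens:
\begin{itemize}
\item some chain of $\LL_J$ is open;
\item for some $j<J$, an open chain of $\LL_j$ starts in a light cluster of level $j$ containing $s$, or ends in one containing $v$.
\end{itemize}
Each learner belongs to $\tO(1)$ clusters, so a union bound gives
\begin{equation}\label{e:bad}
\Pr[\mathcal B]=\tO(n^2K^{-J}+K^{-1}).
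\end{equation}

A \emph{$j$-route} is a sequence of $k\ge0$ open chains of $\LL_j$ with no edge in common. It has $k+1$ \emph{gaps}: from $s$ to the first chain, between consecutive chains, and from the last chain to $v$. Its cost is the sum of the lengths of the chains' patterns and of the $H_j$-distances across the gaps.

We show that outside $\mathcal B$ there is a $j$-route of cost $O(\delta(s,v))$ for each $j\le J$. For $j=0$, take a shortest path. Each of its edges gives an open arc with delay at most $2T_e$.

Now take a $j$-route. If $k=0$, it is also a $(j+1)$-route. Otherwise, enclose each gap of distance $g$ in a cluster of length at most $2\max\{g,1\}$. These lengths sum to at most a constant times the cost. Outside $\mathcal B$, the first and last clusters are heavy. Cut the sequence of chains into runs at the heavy clusters, and treat each run as follows.
\begin{itemize}
\item A run of at least two chains is split into groups of two or three. With the light clusters between its chains, each group is an open chain of $\LL_{j+1}$.
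\item A run of one chain joins two heavy clusters, of lengths $r$ and $r'$. If the chain belongs to a leftover pattern, we keep it. Otherwise it lies in an expander, so its endpoints are within distance $2(r+|\Pi|+r')$ in $H_{j+1}$. We then delete it and merge the two adjacent gaps.
\end{itemize}
Distances in $H_{j+1}$ are no larger than in $H_j$. Hence we obtain a $(j+1)$-route whose cost has grown by at most a constant factor.

Outside $\mathcal B$, a $J$-route has no chains. Therefore
\begin{equation}\label{e:dist}
\operatorname{dist}_{H_J}(s,v)=O(\delta(s,v))\qquad\text{outside }\mathcal B.
\end{equation}

\paragraph{Conclusion.} Choose $\kappa=\tO(n^{2/J^2})$ with a logarithmic factor large enough that \eqref{e:bad} is below $1/2$ for every pair. With positive probability, $\mathcal B$ fails and $\delta(s,v)\le\tau(s,v)$. The left side of \eqref{e:dist} is deterministic, so
\[
\operatorname{dist}_{H_J}(s,v)=O(\tau(s,v))\qquad\text{for all }s,v.
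\]
The slowdown of $H_J$ is $\tO(K^8)=\tO(n^{16/J})=\tO(n^\epsilon)$.

By Lemma~\ref{l:tree}(a), a shortest path from $s$ to $v$ gives a pool with call time $\tO(n^\epsilon\tau(s,v))$. Likewise, a shortest-path tree makes $[n]$ a pool with call time $\tO(n^\epsilon\tau)$. Lemma~\ref{l:share}(a) now proves (i). For (ii), the signal $Z=\sum_ix_i/n$ has size $1$. By \eqref{e:good}, $\Share_{\gamma/\Lambda}(Z)$ is within $\gamma$ of $Z$. \qed

\subsection{Proof of Theorems~\ref{t:cvx} and~\ref{t:sc}}

Put $\alpha=0$ in the convex case. The regret is at most $2nGDT$ in absolute value. So replacing the broadcasts by error-free ones changes its expectation by at most $4nGD$. An incomplete last block costs at most $2nGD\min\{L,T\}$. Both terms fit in the claimed bounds, so we assume correct broadcasts and complete blocks.

Let $\bar\g(b)=\frac1n\sum_i\g_i(b)$. We have $\|\hat\g(b)\|\le2GL$. Given the history up to the end of block $b$, the mean of $\hat\g(b)$ is $\bar\g(b)$. Define
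\[
\ell_b(\w)=\langle\hat\g(b),\w\rangle+\frac{\alpha L}4\|\w-\w(b)\|^2,\qquad
\ell'_b(\w)=\langle\bar\g(b)-\hat\g(b),\w\rangle+\frac{\alpha L}4\|\w-\w(b)\|^2.
\]
For the best fixed decision $\w^*$, convexity or strong convexity gives
\[
\frac{R(T,i)}n\le\sum_b\big(\ell_b(\w(b))-\ell_b(\w^*)\big)+\sum_b\big(\ell'_b(\w(b))-\ell'_b(\w^*)\big).
\]
The odd and the even blocks each run OGD on the functions $\ell_b$. These are $(\alpha L/2)$-strongly convex, with gradients of norm $O(L(G+\alpha D))$. By the standard bounds \cite{zink,hak}, the first sum is always $O(GD\sqrt{LT})$ when $\alpha=0$, and $O(L(G+\alpha D)^2\alpha^{-1}\ln(2T))$ when $\alpha>0$.

For the second sum we use auxiliary iterates, as in \cite{njls}. Let $\mathbf v(b)$ be produced by the same OGD scheme on the functions $\ell'_b$. Then $\sum_b(\ell'_b(\mathbf v(b))-\ell'_b(\w^*))$ obeys the same bounds. Moreover,
\[
\ell'_b(\w(b))-\ell'_b(\mathbf v(b))\le\langle\bar\g(b)-\hat\g(b),\w(b)-\mathbf v(b)\rangle.
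\]
The right side has mean zero, since both points are determined before $I_b$ is drawn. Substituting $L=\tO(n^\epsilon\tau)$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{t:low}}

Let $\tau_*$ be the least integer $t$ such that $\Pr[\delta(S,i)\le t]\ge10^{-3}$ for every learner $i$ and every set $S$ with $|S|\ge n/2$. Clearly $1\le\tau_*\le\tau$.

\begin{lemma}\label{l:half}
We have $\tau=O(\tau_*\ln n)$.
\end{lemma}

Put $L=\tau_*$. Fix $i$ and $S$ with $|S|\ge n/2$ and $\Pr[\delta(S,i)\le L-1]<10^{-3}$.

Suppose that a uniform sign $\theta$ is drawn at the start of a block of $L$ rounds. Suppose also that the inputs or losses in $S$ depend on $\theta$, and possibly on the decisions, while those outside $S$ are fixed. Condition on the earlier history and on all coins of the learners. The states, losses and link outputs form a Bayesian network. In Lemma~\ref{l:pw}, give coefficient $\omega_e$ to outputs of edge $e$, and coefficient $1$ to all other nodes.

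After its last visit to $S$, a path from $\theta$ to learner $i$ moves between learners only through links. So a kept path within $L-1$ communication rounds exists with probability at most $\Pr[\delta(S,i)\le L-1]$. Let $P_\pm$ be the two conditional laws of what $i$ has seen after these rounds. This view determines its $L$ decisions in the block. Pinsker's inequality gives
\begin{equation}\label{e:tv}
\operatorname{TV}(P_+,P_-)\le\sqrt{2\cdot10^{-3}\ln2}<0.04.
\end{equation}

\paragraph{Proof of (i).} Apply Lemma~\ref{l:pw} in the same way with source $s$. After fewer than $\tau(s,v)$ rounds, $v$ has less than half a bit of information. By Fano's inequality, its error probability exceeds $0.1$.

For averaging, give input $\theta$ to $S$ and $0$ to the others. Accuracy $1/4$ reveals $\theta$, so \eqref{e:tv} forces at least $L$ rounds. Lemma~\ref{l:half} finishes the proof.

\paragraph{Proof of (ii).} Let $B=\lfloor T/L\rfloor$ and $\eta=D/(2L\sqrt B)$. Learners in $S$ receive the loss $w\mapsto Gg_tw$, and the others receive zero. Write
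\[
\Sigma_t=\sum_{k\le t}g_k,\qquad u_t=w_i(t)+\eta\Sigma_{t-1}.
\]
In each of the $B$ blocks, the adversary draws a new uniform sign $\theta$. It plays $g_t=1$ if $u_t>-\theta\eta L$, and $g_t=-1$ otherwise. It \emph{stops} after the first block that ends with $|\Sigma_t|\ge D/\eta$. After stopping, and after block $B$, it plays $g_t=0$. Expanding $\Sigma_T^2$ gives
\begin{equation}\label{e:reg}
\frac{R(T,i)}{G|S|}=\sum_t\Big(g_tu_t+\frac\eta2g_t^2\Big)+\Big(D|\Sigma_T|-\frac\eta2\Sigma_T^2\Big).
\end{equation}

Fix a block that is played, and condition on its past. For a fixed sequence of $L$ decisions, let $V_\pm$ be the block's contribution to the first sum when $\theta=\pm1$. We always have $g_tu_t\ge-\eta L$, so $V_\pm\ge-\eta L^2$.

Compare the two cases on the same decisions. Initially $u_t^+=u_t^-$. As long as $u_t^+\ge u_t^-$, each round is of one of two kinds.
\begin{itemize}
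\item We have $g_t^+=g_t^-$. Then both $u_t^\pm$ exceed $\eta L$, or both are at most $-\eta L$. Hence $g_t^+u_t^++g_t^-u_t^-\ge2\eta L$.
\item We have $g_t^+=1$ and $g_t^-=-1$. Then $g_t^+u_t^++g_t^-u_t^-=u_t^+-u_t^-$, and this difference grows by $2\eta$.
\end{itemize}
So $u_t^+\ge u_t^-$ throughout. If $k$ rounds are of the second kind, then
\[
V_++V_-\ge\eta\big(k(k-1)+2L(L-k)+L\big)\ge\eta\big(L^2+(L-k)^2\big)\ge\eta L^2.
\]
By \eqref{e:tv}, the two decision sequences can be coupled to agree with probability at least $0.96$. The block therefore contributes at least $(0.48-0.04)\eta L^2\ge0.4\eta L^2$ in expectation.

Since $L\le D/(2\eta)$, we always have $|\Sigma_T|\le1.5D/\eta$. The last term of \eqref{e:reg} is thus nonnegative, and it is at least $3D^2/(8\eta)$ if the adversary stops. If $p$ is the probability of stopping, then
\[
\frac{\E[R(T,i)]}{G|S|}\ge(1-p)\,0.4\eta L^2B+p\,\frac{3D^2}{8\eta}\ge0.2DL\sqrt B.
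\]
Now use $|S|\ge n/2$, $B\ge T/(2L)$ and Lemma~\ref{l:half}.

\paragraph{Proof of (iii).} Draw $\theta$ once. In every round, give the loss $\frac\alpha2(w-\theta D)^2$ to $S$ and $\frac\alpha2w^2$ to the others. The regret of round $t$ is $\frac{\alpha n}2(w_i(t)-\theta D|S|/n)^2$. For $t\le L$, \eqref{e:tv} shows that $\theta w_i(t)\le0$ with probability at least $0.48$. In that case the round costs at least $\alpha nD^2/8$. Summing over these rounds and applying Lemma~\ref{l:half} finishes the proof. \qed

\section{Proof of Supporting Lemmas}\label{s:lem}

\subsection{Proof of Lemma~\ref{l:share}}

(a) The sender $u$ supplies its sign, a signal of size $1$, and the others supply $0$. Member $v$ divides its output by $c_{uv}$ and averages over $\lceil16\Lambda^2\rceil$ calls. The remaining noise has size at most $1/(2\Lambda)$. By \eqref{e:good}, the sign of the result is correct.

(b) Fix a member $v$, and let each $u$ supply $Z_u/c_{uv}$. Then $v$ obtains $Z$ plus fresh noise of size at most $2\sz Z$. This number is at most $c=6\Lambda\sz Z$ in absolute value. Member $v$ rounds it without bias to $\pm c$ and sends the sign by (a). The rounded number equals $Z$ plus fresh noise of size at most $(4\sz Z^2+4c^2)^{1/2}\le13\Lambda\sz Z$. Averaging $m$ repetitions divides this size by $\sqrt m$. \qed

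\subsection{Proof of Lemma~\ref{l:tree}}

(a) The families take rounds in turn, and each repeats its calls without pause. Thus a pool of length $r'$ can be called once every $\tO(\sigma r')$ rounds. Each pool lies in at most one tree, so the trees do not compete.

Root a tree at a learner, and discard pools that are leaves. We compute partial sums from the leaves up. At each pool, the children pass their partial sums to the parent learner in two ways.
\begin{itemize}
\item The child with the most learners in its subtree rounds its partial sum $Y'$ without bias to a grid of step $\sz{Y'}/(2n)$. It sends the resulting $\tO(1)$ bits by Lemma~\ref{l:share}(a).
\item The other children, which we call \emph{minor}, add their partial sums by $\Share_\zeta$, with $\zeta^2=1/(4\log_2(2n))$.
\end{itemize}
Each learner adds its own input to everything it receives. The root rounds its sum in the first way and sends the result $Y$ down the tree. This uses $\tO(1)$ calls per pool, so it takes $\tO(\sigma r)$ rounds.

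Write $Y=Z+F$, where $Z$ is the sum of the inputs. The noises that make up $F$ use disjoint atoms. There are at most $n$ roundings, and together they contribute at most $\sz Y^2/4$ to $\sz F^2$.

Group the pools by the number of minor children on their path to the root. There are at most $\log_2(2n)$ groups. Within a group, the subtrees of the minor children are disjoint, so the coefficients of their partial sums add up to at most those of $Y$. By \eqref{e:pos}, each group contributes at most $\zeta^2\sz Y^2$. Hence
\[
\sz F^2\le\tfrac12\sz Y^2=\tfrac12\big(\sz Z^2+\sz F^2\big),
\]
which gives $\sz F\le\sz Z$. This is a pool with $c_{uv}=1$.

(b) We use the construction of \cite{ap} on the balls of radius $r$ around learners. In a phase, all balls not yet served start alive. Let $\mathcal X$ consist of one alive ball, and let $\mathcal X'$ be the set of alive balls that meet a ball of $\mathcal X$. While $|\mathcal X'|>2|\mathcal X|$, replace $\mathcal X$ by $\mathcal X'$ and recompute $\mathcal X'$. Then output the union of $\mathcal X$, mark its balls as served, and kill all of $\mathcal X'$. Repeat until no ball is alive.

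The outputs of a phase are disjoint, and each has a spanning tree of radius $O(r\ln n)$. Each phase serves at least half of the remaining balls. Applying (a) to each of the $O(\ln n)$ phases proves the claim. \qed

\subsection{Proof of Lemma~\ref{l:dec}}

Restrict $\Pi$ to the chains between terminals. Start with one part containing all nodes. A chain is \emph{lost} once its nodes no longer lie in a single part. Apply the following two steps for as long as possible.

\emph{Deletion.} If a terminal has degree below $K^{-2}$ in its part, delete it. All deletions together lose weight at most $N/K^2$.

\emph{Splitting.} Suppose the terminals of a part have a partition that violates \eqref{e:exp}, with crossing weight $w$. Assign each interior node $x$ of the part to the side from which at least half of the weight of paths from layer $0$ to $x$ originates. Here only paths inside the part are counted.

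A chain through $x$ is an arbitrary such path followed by an arbitrary path from $x$ to layer $h$. So among the chains through $x$ that end on the side opposite to $x$, at least half of the weight is crossing. Over one interior layer, these chains therefore have weight at most $2w$. Every lost chain is either crossing or of this kind for some layer. Hence the split loses weight at most $2hw$.

Charge this loss to the side with fewer terminals. Each of its terminals pays at most $2h\phi$ times its original degree, and a terminal is charged at most $\log_2(2n)$ times. The original degrees sum to at most $2W$. So all splits together lose at most $4h\phi W\log_2(2n)=W/\kappa$.

At the end, every part that has terminals is an expander. Classify the lost chains by the position of their first arc that does not lie inside a part. Each of the $h$ classes is a restriction of $\Pi$, and their total weight is at most $W/\kappa+N/K^2$.

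Apply the same procedure to each class, to depth $J$. There are at most $Jh^J=O(1)$ applications, and the final leftover weight is at most $W/\kappa^J+Jh^JN/K^2$. \qed

\subsection{Proof of Lemma~\ref{l:exp}}

We simulate a lazy random walk on the terminals of each expander. Fix one expander, and compute all weights inside it. Let $\zeta^2\le1/(16h)$, with the value chosen below.

\paragraph{One pass.} Suppose each terminal $u$ in layer $0$ holds an output $X_u$ of $\Share_\zeta$, and put $Y_u=X_u$. We process the layers in order.

Let $t$ be the delay of $A_i$. Every member of a node $x$ in layer $i-1$ broadcasts each of the $m$ signs of $Y_x$ exactly $K^2t$ times. Consider an arc $a$ on edge $e$ that leaves $x$. Its head averages the received signs and rescales them. It obtains $Y_x$ plus fresh noise of squared size at most
\[
\frac{4(6\Lambda\sz{Y_x})^2}{mK^2t\omega_e}\le\frac{\zeta^2\sz{Y_x}^2}{K^2q(a)}.
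\]
It multiplies this estimate by $q(a)$. For a node $y$ in layer $i$, let $Z_y$ be the sum of these products over the arcs entering $y$. If $y$ is interior, it computes $Y_y=\Share_\zeta(Z_y)$.

Let $F_y$ be the fresh noise created at $y$, by the entering arcs and, if $y$ is interior, by $\Share$. Different nodes use disjoint atoms. Define
\[
p_y=\sum_{u\text{ in layer }0}\Gamma(u,y)\sz{X_u}^2.
\]
Note that $\sum_xp_x\Gamma(x,y)=p_y$ when $x$ ranges over any earlier layer. We claim that every interior node $y$ satisfies
\begin{equation}\label{e:ind}
\sz{Y_y}^2\le2p_y/K,\qquad\sz{F_y}^2\le3\zeta^2p_y/K.
\end{equation}

Assume this for earlier layers. Then $\sz{Y_x}^2\le p_x$ in the previous layer, so the arcs entering $y$ create noise of squared size at most $\zeta^2p_y/K^2$. This also holds when $y$ is in layer $h$. The rest of $Z_y$ is
\[
\sum_u\Gamma(u,y)X_u+\sum_{x\text{ interior, earlier}}\Gamma(x,y)F_x.
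\]
For interior $y$, tameness and Cauchy--Schwarz bound the squared size of the first sum by $p_y/K$. Since $\Gamma(x,y)\le1/K$, each earlier layer adds at most $3\zeta^2p_y/K^2$. Therefore
\[
\sz{Z_y}^2\le\frac{p_y}K+\frac{3h\zeta^2p_y}{K^2}\le\frac{5p_y}{4K}.
\]
The operation $\Share_\zeta$ adds at most $\zeta^2\sz{Z_y}^2$, which proves \eqref{e:ind}.

A terminal $v$ in layer $h$ now holds, spread over its members, $Z_v=\sum_uQ_{uv}X_u+N_v$, where
\[
N_v=F_v+\sum_{x\text{ interior}}\Gamma(x,v)F_x.
\]
For any numbers $b_v\ge0$, tameness gives $(\sum_vb_v\Gamma(x,v))^2\le K^{-1}\sum_vb_v^2\Gamma(x,v)$. Combining this with \eqref{e:ind} and summing over the layers, we obtain
\begin{equation}\label{e:pass}
\sz{\sum\nolimits_vb_vN_v}^2\le\frac{3h\zeta^2}{K^2}\sum_{u,v}b_v^2Q_{uv}\sz{X_u}^2.
\end{equation}
The graph is undirected and tameness is symmetric, so we can also run a pass from layer $h$ to layer $0$. The two passes use disjoint atoms. After both, \eqref{e:pass} holds with $u,v$ ranging over all terminals.

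\paragraph{The walk.} Each learner assigns its input to one terminal that contains it. Let $I_u$ be the sum assigned to $u$, and let $Z=\sum_uI_u$. Start from $X_u^{(0)}=\Share_\zeta(I_u/\mu_u)$. In step $k$, run both passes on $X^{(k)}$ and set
\[
X_v^{(k+1)}=\Share_\zeta\Big(\frac12X_v^{(k)}+\frac{Z_v}{2\mu_v}\Big)=\sum_uP_{vu}X_u^{(k)}+E_v^{(k)}.
\]
Here $P_{vu}=\frac12\mathbf 1[u=v]+Q_{uv}/(2\mu_v)$ is the lazy walk, and $E_v^{(k)}$ is fresh noise. Define
\[
M_k=\max_v\sz{X_v^{(k)}},\qquad S_k=\sum_v\mu_vX_v^{(k)},\qquad\lambda=3\sqrt h\,\zeta.
\]

First apply \eqref{e:pass} to a single terminal. Since $\mu_v\ge K^{-2}$, it gives $\sz{N_v}/(2\mu_v)\le\sqrt h\zeta M_k$. The operation $\Share_\zeta$ adds at most $2\zeta M_k$. Hence
\begin{equation}\label{e:max}
\sz{E_v^{(k)}}\le\lambda M_k,\qquad M_{k+1}\le(1+\lambda)M_k.
\end{equation}
Next apply \eqref{e:pass} with all $b_v=1$. Using $\mu_u\ge K^{-2}$ and \eqref{e:pos}, we get
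\[
\sz{\sum\nolimits_vN_v}^2\le3h\zeta^2\sum_u\mu_u^2\sz{X_u^{(k)}}^2\le3h\zeta^2\sz{S_k}^2.
\]
The $\mu$-weighted sum of the arguments of $\Share_\zeta$ is $S_k+\frac12\sum_vN_v$, which has size at most $2\sz{S_k}$. The noises added by $\Share_\zeta$ use disjoint atoms. So by \eqref{e:pos}, their $\mu$-weighted sum has size at most $2\zeta\sz{S_k}$. Therefore
\begin{equation}\label{e:sum}
\sz{S_{k+1}}\le(1+\lambda)\sz{S_k}.
\end{equation}

Let $V=\sum_v\mu_v$, and choose an integer $\ell=\tO(1)$ with $2^\ell\ge V/\min_v\mu_v$. By \eqref{e:exp} and Cheeger's inequality, $P$ has spectral gap at least $\phi^2/4$. So there is $k_0=\tO(\kappa^2)$ such that
\begin{equation}\label{e:mix}
\frac{\mu_u}{2V}\le(P^k)_{vu}\le\frac{2\mu_u}V\qquad\text{for all }k\ge k_0.
\end{equation}
We use the same $\ell$ and $k_0$ for all expanders. Run $k_1=\ell k_0$ steps, and choose $\zeta$ so that $\lambda=1/(4k_1)$. Then $(1+\lambda)^{k_1}\le2$. For $k+k_0\le k_1$, \eqref{e:max}--\eqref{e:mix} and the nonnegativity of the coefficients give
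\[
M_{k+k_0}\le\frac{2\sz{S_k}}V+2k_0\lambda M_k\le\frac{4\sz{S_0}}V+\frac{M_k}2.
\]
By \eqref{e:pos}, we have $M_0\le\sz{S_0}/\min_v\mu_v$ and $\sz{S_0}\le2\sz Z$. Iterating $\ell$ times yields $VM_{k_1}\le9\sz{S_0}\le18\sz Z$.

Each learner outputs $VX_v^{(k_1)}$, where $v$ is its terminal. By \eqref{e:mix}, this is a combination of the inputs with coefficients in $[1/2,2]$, plus fresh noise of size at most $18\sz Z$. Averaging $18^2$ repetitions gives a pool.

\paragraph{Running time.} The nodes of a layer are disjoint pools of one packing, and each lies in at most one expander. So all expanders run simultaneously, on disjoint atoms. Since $\sigma\ge K^2$, a step takes $\tO(\zeta^{-2}\sigma(r+|\Pi|+r'))$ rounds. Finally, $k_1\zeta^{-2}=\tO(\kappa^6)$. \qed

\subsection{Proof of Lemma~\ref{l:half}}

By restarting the rumor a constant number of times, we find $t=O(\tau_*)$ such that $\Pr[\delta(S,i)\le t]\ge0.9$ for all $i$ and all $S$ with $|S|\ge n/2$. For a set $I$, define
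\[
C(I)=\{v:\Pr[\delta(I,v)\le2t]>0.1\}\supseteq I.
\]
Call a list $x_1,\dots,x_k$ \emph{separated} if $x_j\notin C(\{x_1,\dots,x_{j-1}\})$ for every $j$. Call it \emph{complete} if $|C(\{x_1,\dots,x_k\})|>n/2$.

We run the rumor from $s$ in phases of $t$ rounds, with new passage times in each phase. We maintain a separated list of informed learners, starting with $(s)$. Suppose the list has length $k$ at the start of a phase. For $j=1,\dots,k$, let $I$ be the current list. If $I$ is incomplete, append the smallest learner outside $C(I)$ in the ball of radius $t$ around $x_j$, if there is one. Step $j$ \emph{fails} if $I$ is incomplete and nothing is appended.

We show that step $j$ fails with probability at most $0.2$. Let $U$ be the union of the balls of radius $t$ around $x_1,\dots,x_{j-1}$. Exploring these balls determines $U$ and $I$, and examines only edges with an endpoint in $U$. Resample the passage times of all those edges. The new configuration has the original law and is independent of $(U,I)$. Let $B'$ be its ball of radius $t$ around $x_j$.

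If $I$ is incomplete, then $B'$ contains a learner outside $C(I)$ with conditional probability at least $0.9$. By the symmetry of $\delta$ and the Markov property of the rumor,
\[
\Pr[B'\cap U\ne\emptyset]=\Pr[\delta(\{x_1,\dots,x_{j-1}\},x_j)\le2t]\le0.1.
\]
If $B'$ avoids $U$, its shortest paths use no resampled edge, so $B'$ lies inside the true ball. This proves the bound $0.2$.

By Markov's inequality, in each phase at most half of the steps fail with probability at least $0.6$. In that case the list becomes complete or grows by a factor of at least $1.5$. So after $O(\ln n)$ phases, the list $I$ is complete with probability at least $0.9$.

A further $O(t\ln n)$ rounds inform all of $C(I)$ with probability at least $0.9$. Since $|C(I)|>n/2$, another $t$ rounds inform any given learner $v$ with probability at least $0.9$. Hence $\tau(s,v)=O(t\ln n)$. \qed

\end{document}
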